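\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\va}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1.}}

\title{\bf A sharp condition for the asymptotic equivalence\\ of small $\alpha$-stable noises and small Brownian noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

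\begin{document}
\maketitle

\begin{abstract}
A dynamical system with an unknown nonvanishing drift of smoothness $\beta>1$ is perturbed by a spectrally positive $\alpha$-stable noise of size $\va\to0$ and observed at $n$ equidistant times. We compare it with the same system perturbed by a Brownian noise of size proportional to $\delta=\va n^{1/2-1/\alpha}$ and observed continuously. The two experiments are asymptotically equivalent in Le Cam's sense if and only if $\va+n^{-1/2}=o(\delta^{2/(2\beta+1)})$. Such a dispersion $\va$ exists if and only if $\beta>2/\alpha-1/2$.
\end{abstract}

\section{Introduction}

The Cox-Ingersoll-Ross (CIR) equation is a standard model for interest rates. A version with heavy tailed jumps is
\begin{equation}\label{cir}
dy_\va(t)=(a_1-a_2y_\va(t))dt+a_3\va\,y_\va(t-)^{1/q}dz(t),\qquad y_\va(0)=x_0,
\end{equation}
where $z$ is the centered stable process of index $\alpha\in(1,2)$ with L\'evy measure $u^{-1-\alpha}1_{\{u>0\}}du$. Yang \cite{Yang} estimated $(a_1,a_2,a_3)$ from $(y_\va(k/n))_{1\le k\le n}$ by maximizing a stable approximation of the likelihood. If $\va^{-1}n^{1/\alpha-1}$ has a finite limit and an identifiability condition holds, the drift estimator is asymptotically normal, with an error of order
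\[
\delta:=\va n^{\frac12-\frac1\alpha}.
\]
One would expect this behaviour from a Brownian noise of size $\delta$. The actual noise has the much larger size $\va$, and its variance is infinite. We ask whether the two statistical problems are nevertheless the same, and which relation between $\va$ and $n$ this requires.

We treat the problem that motivates \cite{Yang}, the identification of a dynamical system under small perturbations, without a parametric form for the drift $b$. Let $\cE_n$ be the experiment of observing $(y_\va(k/n))_{1\le k\le n}$, where
\begin{equation}\label{sde}
dy_\va(t)=b(y_\va(t))dt+\va\sigma(y_\va(t-))dz(t),\qquad y_\va(0)=x_0.
\end{equation}
Let $\cG_n$ be the experiment of observing the whole path $(Y_t)_{t\in[0,1]}$ of
\begin{equation}\label{dif}
dY_t=b(Y_t)dt+\delta I^{-1/2}\sigma(Y_t)dW_t,\qquad Y_0=x_0.
\end{equation}
Here $W$ is a Brownian motion and $I$ is the Fisher information for location of $z(1)$. The statistical theory of $\cG_n$ is classical; see \cite{Kut,GLN}. If the Le Cam distance between $\cE_n$ and $\cG_n$ tends to zero, then procedures and risk bounds for bounded losses pass from either experiment to the other.

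For systems driven by small Brownian noises, estimation from discrete data was studied in \cite{SU,GS}. Milstein and Nussbaum \cite{MN} proved that a diffusion with noise level $\delta$ and Lipschitz drift is asymptotically equivalent to its Gaussian Euler scheme when $n\delta\to\infty$. Mariucci \cite{Mar} extended this to nonconstant $\sigma$. For non-Gaussian errors of fixed size, equivalence theorems are known for regression \cite{GNu} and for stationary autoregression \cite{GNe}.

For systems driven by L\'evy noises, parametric estimators are studied in \cite{LSS,Yang} for small dispersion, and in \cite{Mas,BC,KM} for fixed dispersion. Cl\'ement \cite{Cle} showed that samples of equations with symmetric locally stable noise are close in total variation to approximation schemes driven by the same noise. Gaussian equivalents have been found for a deterministic drift in the presence of a Brownian component \cite{Mar2}, and for an unknown L\'evy density \cite{Mar3}. We know of no earlier comparison of \eqref{sde} with \eqref{dif}.

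Our \emph{main result}, Theorem \ref{main}, gives a necessary and sufficient condition for equivalence. It confines $\va$ between two explicit powers of $n$. If $\va$ is too large, the stable trajectory explores a noticeably different region from the Brownian one. If $\va$ is too small, the optimal bandwidth contains too few observations to average out the skewness of the noise. The proof is given in Section 3. Three lemmas on the stable law are proved in Section 4.

\section{Main result}

Let $\xi=z(1)$, with density $p$ and distribution function $F$. Put $\psi=-p'/p$, so that $I=\E\psi(\xi)^2$. For probability measures write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2/2\le\|P-Q\|\le H$, and that $H^2$ is at most the Kullback-Leibler divergence. For experiments $\cE=(P_b)$ and $\cG=(Q_b)$, the deficiency and the Le Cam distance are
\[
\mathfrak d(\cE,\cG)=\inf_{\mathsf K}\sup_b\|P_b\mathsf K-Q_b\|,\qquad
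\Delta(\cE,\cG)=\mathfrak d(\cE,\cG)\vee\mathfrak d(\cG,\cE),
\]
where $\mathsf K$ runs over Markov kernels; see \cite{LC}. The quantities $\alpha,\va,\sigma,x_0$ are known.

\begin{condition}\label{cond}
(i) Fix $\beta>1$ and $L>1$, and let $d$ be the largest integer less than $\beta$. The parameter set $\cB$ consists of all $b\in C^d(\R)$ with $1/L\le b\le L$, $|b^{(i)}|\le L$ for $1\le i\le d$, and $|b^{(d)}(x)-b^{(d)}(y)|\le L|x-y|^{\beta-d}$.
(ii) The function $\sigma$ is $L$-Lipschitz and $1/L\le|\sigma|\le L$.
(iii) $\va=\va_n\in(0,1]$ tends to $0$.
\end{condition}

Since $\sigma$ may be negative, negative drifts are covered by a reflection of the state space. The optimal bandwidth for estimating $b$ in $\cG_n$ is
\[
r:=\delta^{2/(2\beta+1)}.
\]

\begin{theorem}\label{main}
Under Condition \ref{cond}, $\Delta(\cE_n,\cG_n)\to0$ if and only if
\begin{equation}\label{win}
\va/r\to0\qquad\text{and}\qquad nr^2\to\infty.
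\end{equation}
\end{theorem}

In terms of $\va$, condition \eqref{win} reads
\begin{equation}\label{win2}
n^{\frac1\alpha-\frac{2\beta+3}4}\ll\va\ll n^{-\frac{2-\alpha}{\alpha(2\beta-1)}}.
\end{equation}
This range is nonempty exactly when $\beta>2/\alpha-1/2$. Formally setting $\alpha=2$ gives the familiar threshold $1/2$ of \cite{BL,Nus}.

The necessity of $\va/r\to0$ is proved by looking at the end of the trajectory. The next result shows that, up to a logarithm, the restriction remains when the drift is known there. We do not determine the exact threshold in that case.

\begin{proposition}\label{holes}
Assume Condition \ref{cond}, $\sigma>0$, and $\va\ge cr(\log\frac1\delta)^{1/(2\beta+1)}$ for some $c>0$. Then $\liminf\mathfrak d(\cE_n,\cG_n)>0$, even if $\cB$ is restricted to drifts equal to $1$ outside $[x_0,x_0+1/2]$.
\end{proposition}

In the CIR model $\beta$ can be taken arbitrarily large, so every polynomial rate is covered.

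\begin{corollary}\label{cor}
Fix $x_0,a_3,q>0$. Let $(a_1,a_2)$ range over a compact subset of $[0,\infty)\times\R$ on which $a_1-a_2x_0$ is nonzero and of constant sign. Suppose that $n^{-c_1}\le\va\le n^{-c_2}$ for some $c_1,c_2>0$. Then the sample $(y_\va(k/n))_{k\le n}$ of \eqref{cir} is asymptotically equivalent to the observation on $[0,1]$ of
\[
dY_t=(a_1-a_2Y_t)dt+a_3\delta I^{-1/2}Y_t^{1/q}dW_t,\qquad Y_0=x_0,
\]
both processes being stopped on leaving $(0,\infty)$. For $q=2$ this is the classical CIR model.
\end{corollary}

\section{Proof of Theorem \ref{main}}

Put $h=1/n$ and $m=nr$. Then $\va h^{1/\alpha}=\delta\sqrt h$ and $\sqrt h/\delta=r^{-\beta}m^{-1/2}$. The positive constants $C,c$ and all order symbols are uniform in the drift and in starting points. We write $\|\cdot\|_\nu$ for the norm of $L^\nu(\bP)$, and $\varphi^b_t$ for the flow of $\dot x=b(x)$.

The density $p$ is smooth and positive. For each $k\ge0$, as $x\to\infty$,
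\[
|p^{(k)}(x)|\asymp x^{-1-\alpha-k},\qquad
|p^{(k)}(-x)|\asymp x^{\frac{2-\alpha+2k}{2\alpha-2}}\exp\big(-c_\alpha x^{\frac\alpha{\alpha-1}}\big);
\]
see \cite[Section 2.5]{Zol} and \cite[(3.4)]{BC}. Hence
\begin{equation}\label{psi}
|\psi^{(k)}(x)|\le C_k(1+x)^{-k-1},\qquad |\psi^{(k)}(-x)|\le C_k(1+x)^{\frac{k+1}{\alpha-1}},\qquad x\ge0.
\end{equation}
So $\sup_{|u|\le1}|\psi^{(k)}(\xi+u)|$ has all moments, and for $k=0$ it has all exponential moments. For $|u|\le1$, the variable $\ell(u)=\log[p(\xi-u)/p(\xi)]$ therefore satisfies
\begin{equation}\label{ell}
\big\|\ell(u)-u\psi(\xi)+\tfrac{u^2}2\psi'(\xi)-\tfrac{u^3}6\psi''(\xi)\big\|_\nu\le C_\nu u^4,\qquad
\E e^{2\ell(u)}=1+\E(e^{\ell(u)}-1)^2\le1+Cu^2.
\end{equation}
Put $J=\E\psi(\xi)^3$. Integration by parts gives
\begin{equation}\label{ibp}
\E\psi(\xi)=0,\qquad\E\psi'(\xi)=I,\qquad\E\psi''(\xi)=\E(\psi\psi')(\xi)=J/2.
\end{equation}
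The next three lemmas are proved in the Appendix.

\begin{lemma}\label{skew}
For every $\alpha\in(1,2)$ we have $J<0$.
\end{lemma}

\begin{lemma}\label{euler}
Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and define the chain
\begin{equation}\label{chain}
X_k=\varphi^b_h(X_{k-1})+\delta\sqrt h\,\sigma(X_{k-1})\xi_k,\qquad X_0=x_0.
\end{equation}
The total variation distance between the laws of $(X_k)_{k\le n}$ and $(y_\va(kh))_{k\le n}$ is at most $C(\sqrt h+\delta)$.
\end{lemma}

Let $\gamma=(\beta-1)\wedge\frac12$, and let $\|g\|_*$ be the H\"older norm of order $1+\gamma$ on $[0,1]$.

\begin{lemma}\label{coup}
For each $N\ge1$ one can construct independent copies $\xi_1,\dots,\xi_N$ of $\xi$ and a Brownian motion $B$ on one space so that, with $s_k=(k-\frac12)/N$, for all $g$ and $\nu\ge2$,
\[
\Big\|N^{-1/2}\sum_{k=1}^Ng(s_k)\psi(\xi_k)-\sqrt I\int_0^1g\,dB\Big\|_\nu\le C_\nu N^{-1/2}\|g\|_*.
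\]
\end{lemma}

By Lemma \ref{euler}, we may let $\cE_n$ denote the experiment of observing the chain \eqref{chain}. For a trial drift $a\in\cB$ define the residuals
\[
\xi_k(a)=\frac{X_k-\varphi_h^a(X_{k-1})}{\delta\sqrt h\,\sigma(X_{k-1})},\qquad
W^a_t=\frac{\sqrt I}\delta\int_0^t\frac{dY_s-a(Y_s)ds}{\sigma(Y_s)}.
\]
The data and the residuals determine each other in a nonanticipative way. Let $b$ be the true drift and $f=b-a$. The difference $D_t=\varphi_t^b(x)-\varphi_t^a(x)$ solves $\dot D_t=f(\varphi^b_t(x))+c_tD_t$ with $|c_t|\le L$. Thus, for some $x_k'\in[X_{k-1},X_{k-1}+Lh]$,
\begin{equation}\label{res}
\xi_k(a)=\xi_k+u_k,\qquad u_k=(1+O(h))\frac{\sqrt h\,f(x_k')}{\delta\sigma(X_{k-1})},\qquad
dW_t^a=dW_t+\frac{\sqrt I\,f(Y_t)}{\delta\sigma(Y_t)}dt.
\end{equation}
Consider a piece of the chain or of the diffusion, started at $x$ and lasting for a time $T\le3$. (A piece of $N$ steps lasts for $T=Nh$.) Its \emph{deviation} is
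\[
\rho=\max_{k\le N}|X_k-\varphi^b_{kh}(x)|,\qquad\text{respectively}\qquad\rho'=\sup_{t\le T}|Y_t-\varphi_t^b(x)|.
\]

\begin{lemma}\label{basic}
(i) For all $w>0$,
\[
\bP\{\rho>w\}\le\E[1\wedge(\rho/w)^2]\le CT(\va/w)^\alpha,\qquad
\bP\{\rho'>w\}\le2e^{-cw^2/(\delta^2T)}.
\]
(ii) Let $P,\bar P$ be laws on $\R^N$ under which the $k$th coordinate has conditional density $p(\cdot-u_k)$, respectively $p(\cdot-\bar u_k)$, where $u_k,\bar u_k$ are functions of the earlier coordinates. Then
\[
H^2(P,\bar P)\le C\,\E_P\Big[1\wedge\sum_k(u_k-\bar u_k)^2\Big].
\]
The same holds for Brownian motions with bounded nonanticipative drifts $u_t,\bar u_t$, with an integral in place of the sum.
\end{lemma}

\begin{proof}
(i) By Gronwall's lemma, it suffices to bound the martingale parts. For the diffusion this is the exponential inequality. For the chain, truncate $\xi_k$ at the level $v=w/(\va h^{1/\alpha})$ and recenter both parts. Since $\E\xi^21_{\{|\xi|\le v\}}\le Cv^{2-\alpha}$ and $\E|\xi|1_{\{|\xi|>v\}}\le Cv^{1-\alpha}$, Doob's inequality gives
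\begin{equation}\label{doob}
\bP\Big\{\max_{l\le N}\Big|\sum_{k\le l}\va h^{1/\alpha}\sigma(X_{k-1})\xi_k\Big|>w\Big\}\le CNv^{-\alpha}=CT(\va/w)^\alpha.
\end{equation}
Integrating this tail bound proves the claim, because $\alpha<2$.

(ii) Let $P^*$ use the shift $u_k$ as long as $\sum_{i\le k}(u_i-\bar u_i)^2\le1$, and the shift $\bar u_k$ afterwards. Then $\|P-P^*\|\le P\{\sum(u_k-\bar u_k)^2>1\}$. By \eqref{ell} and the chain rule, the Kullback-Leibler divergence of $P^*$ from $\bar P$ is at most $C\E_P[1\wedge\sum(u_k-\bar u_k)^2]$. In continuous time the same argument works, with Girsanov's formula.
\end{proof}

In the next two lemmas we assume \eqref{win} and take $n$ large, so that $1/m\le r$. Put
\[
|f|_x=\max_{0\le i\le d}r^{i-\beta}|f^{(i)}(x)|.
\]
If $f$ is a difference of two elements of $\cB$ and $|x-x'|=O(r)$, Taylor's formula gives $|f|_{x'}\le C(1+|f|_x)$. Fix an enumerated countable set $\cB_0\subset\cB$ which is dense for the locally uniform convergence of derivatives up to order $d$.

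\begin{lemma}\label{pilot}
There is $c_0\in(0,1/(8L)]$ with the following property. From $N\in[m/2,2m]$ steps of the chain started at $x$, one can compute an estimator $\hat b\in\cB_0$ such that
\[
\bP\{|\hat b-b|_x>s,\ \rho\le c_0r\}\le Ce^{-cs^2},\qquad0\le s\le\sqrt m.
\]
The same holds for the diffusion on $[0,Nh]$, with $\rho'$ in place of $\rho$.
\end{lemma}

\begin{proof}
Let $\mu$ be the median of $\xi$. Split the steps into a fixed large number of consecutive groups of nearly equal size. Let $S(a)$ be the maximum over the groups of $|\sum_k\sgn(\xi_k(a)-\mu)|$, and let $\hat b$ be the first minimizer of $S$ in $\cB_0$. The residuals are continuous in $a$, so $S(\hat b)\le S(b)$ almost surely.

We may assume that $s$ exceeds a large constant. Suppose that $f=b-\hat b$ satisfies $|f|_x>s$. On $[0,1/(2L)]$, the function $v\mapsto r^{-\beta}f(x+rv)$ is within $2L$ of its Taylor polynomial of degree $d$. All norms on these polynomials are equivalent. Hence $f$ has constant sign and $|f|\ge csr^\beta$ on a subinterval of $[x,x+r/(2L)]$ of length $cr$. The flow crosses this subinterval before time $Nh$.

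If the number of groups is large, $c_0$ is small and $\rho\le c_0r$, the subinterval contains all the points $x_k'$ of some group. By \eqref{res}, the shifts $u_k$ in that group have constant sign and modulus at least $csm^{-1/2}$. So for some group and some choice of sign,
\[
\pm\sum_k\sgn(\xi_k\pm csm^{-1/2}-\mu)\le S(\hat b)\le S(b).
\]
For each fixed group the left side has mean at least $c's\sqrt m$, while the sums defining $S(b)$ are centered. Hoeffding's inequality gives the bound. For the diffusion, use the residuals $h^{-1/2}(W^a_{kh}-W^a_{(k-1)h})$ and $\mu=0$.
\end{proof}

We now compare one piece of the chain with one piece of the diffusion. As in \cite{Nus,GNu}, this is done by coupling likelihood ratios. The duration of the second piece is chosen so as to cancel the difference between the starting points. Put
\[
\eta_n=(nr^2)^{-1}+r+(\va/r)^\alpha,
\]
which tends to $0$ under \eqref{win}.

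\begin{lemma}\label{block}
Let $N\in[m/2,2m]$, $|x-y|\le r/(4L)$, $a\in\cB_0$ and $T=Nh+(x-y)/a(x)$. Let $P_b$ be the law of $N$ steps of the chain from $x$, and $Q_b$ the law of the diffusion on $[0,T]$ from $y$. There is a coupling $\Pi$ of $P_a$ and $Q_a$, measurable in $(x,y,a)$, such that for all $b\in\cB$ and $\zeta>0$,
\[
\int\bigg(\sqrt{\frac{dP_b}{dP_a}}-\sqrt{\frac{dQ_b}{dQ_a}}\bigg)^2d\Pi\le C_\zeta e^{\zeta A^2}\Big[r\eta_n+\frac{(x-y)^2}{r^2}\Big],\qquad A:=1+|b-a|_x.
\]
\end{lemma}

\begin{proof}
Define $\Pi$ by coupling the residuals $\xi_k(a)$ and $B_s=T^{-1/2}W^a_{Ts}$ as in Lemma \ref{coup}. Put $f=b-a$ and
\[
g(s)=\frac{\sqrt{Nh}\,f(x+a(x)Nhs)}{\delta\sigma(x)},\qquad\bar u_k=N^{-1/2}g(s_k).
\]
Within distance $O(r)$ of $x$ we have $|f|\le CAr^\beta$ and $|f'|\le CAr^{\beta-1}$. Similarly $\|g\|_*\le CA$. The assertion is trivial if $A\ge c\sqrt m$, because $r\eta_n\ge1/m$. So we may assume $|\bar u_k|\le1$. Define
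\[
\mathcal L=\prod_{k=1}^N\frac{p(\xi_k(a)-\bar u_k)}{p(\xi_k(a))},\qquad
\mathcal M=\exp\Big(\sqrt I\int_0^1g\,dB-\frac I2\int_0^1g^2ds\Big).
\]
By the triangle inequality in $L^2(\Pi)$, three estimates suffice.

First, $\varphi^b_t(x)=x+a(x)t+O(Ar^2)$ for $t\le3r$. On $\{\rho\le r\}$, formula \eqref{res} thus gives $|u_k-\bar u_k|\le CA^2m^{-1/2}(\rho/r+r)$. By Lemma \ref{basic},
\[
H^2(P_b,\mathcal LP_a)\le CA^4[r(\va/r)^\alpha+r^2].
\]

Second, under $Q_b$ the process $B$ has drift $\sqrt{IT}f(Y_{Ts})/(\delta\sigma(Y_{Ts}))$. On $\{\rho'\le r\}$ this differs from $\sqrt Ig(s)$ by at most $CA^2(|x-y|/r+\rho'/r+r)$. Since $\E\rho'^2\le C\delta^2r\le Cr^4$, Lemma \ref{basic} gives
\[
H^2(Q_b,\mathcal MQ_a)\le CA^4[(x-y)^2/r^2+r^2].
\]

Third, work under $\Pi$ and write $\xi_k$ for $\xi_k(a)$. By \eqref{ell}, $\log(\mathcal L/\mathcal M)$ equals
\[
\Big[\sum\bar u_k\psi(\xi_k)-\sqrt I\int g\,dB\Big]-\frac12\sum\bar u_k^2(\psi'(\xi_k)-I)-\frac I2\Big[\sum\bar u_k^2-\int g^2\Big],
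\]
up to a remainder whose $L^\nu$ norm is at most $C_\nu\sum|\bar u_k|^3$. By Lemma \ref{coup} and the Marcinkiewicz-Zygmund inequality, each term has $L^\nu$ norm at most $C_\nu A^3m^{-1/2}$. Both $\mathcal L$ and $\mathcal M$ have mean $1$ and second moment at most $e^{CA^2}$. By interpolation, their $L^{\nu/(\nu-1)}$ norms are at most $e^{CA^2/\nu}$. H\"older's inequality now gives
\[
\E(\sqrt{\mathcal L}-\sqrt{\mathcal M})^2\le\E[(\mathcal L+\mathcal M)\log^2(\mathcal L/\mathcal M)]\le C_\nu A^6e^{CA^2/\nu}/m.
\]
Taking $\nu$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: sufficiency]
Assume \eqref{win}. Let $\cG_n(t)$ be the experiment of observing $Y$ on $[0,t]$. We cut the data into blocks and localize each block by means of an earlier one.

\step1 We first supply a localization for the initial blocks. Fix $M\ge1$. Let $V=(V_0,\dots,V_d)$ be independent of the data, with independent coordinates, where $V_i$ is uniform on $r^{i-\beta}b^{(i)}(x_0)+[-M,M]$.

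One can simulate $V$ by replacing $b$ with the estimator of Lemma \ref{pilot}. Given the data, the error in total variation is at most $1\wedge C|\hat b-b|_{x_0}/M$. Hence adjoining $V$ to $\cE_n$, or to $\cG_n(t)$ with $t\ge1/2$, changes the experiment by at most $C/M+o(1)$ in Le Cam distance.

Let $a_1=a_2$ be the first $a\in\cB_0$ with $|r^{i-\beta}a^{(i)}(x_0)-V_i|<2M$ for all $i$. Then $|a_1-b|_{x_0}\le3M$.

\step2 We show that for $t\in[1/2,1]$ and $0\le s=o(r)$,
\begin{equation}\label{hor}
\Delta(\cG_n(t),\cG_n(t+s))\to0.
\end{equation}
Compute $\hat b$ from the path on $[t-\lfloor m\rfloor h,t]$. Then $|\hat b-b|_{Y_t}=O_P(1)$. Continue the path after time $t$ with drift $\hat b$. Along the true continuation,
\[
\delta^{-2}\int_t^{t+s}(b-\hat b)^2(Y_u)du=O_P(s/r),
\]
so \eqref{hor} follows from Lemma \ref{basic}(ii).

\step3 Split the $n$ steps into $K=\lfloor1/r\rfloor$ consecutive blocks of sizes $N_j\in[m/2,2m]$. We define two laws $\bP_b$ and $\bQ_b$ for $V$ together with $K$ pairs. Each pair consists of an $X$-block and a $Y$-block. Under both laws $V$ is distributed as in Step 1.

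Suppose that $V$ and $j-1$ pairs are given. Let $x_j,y_j$ be the current endpoints of $X$ and $Y$, with $x_1=y_1=x_0$. For $j\ge3$, let $a_j$ be the estimator of Lemma \ref{pilot} computed from the $X$-block number $j-2$. If $|x_j-y_j|\le r/(4L)$, take the duration $T_j$ and the coupling $\Pi_j$ given by Lemma \ref{block} for $(N_j,x_j,y_j,a_j)$. Otherwise take $T_j=N_jh$ and the independent coupling. The $j$th pair has conditional law
\[
\frac{dP_b}{dP_{a_j}}\,\Pi_j\quad\text{under }\bP_b,\qquad\frac{dQ_b}{dQ_{a_j}}\,\Pi_j\quad\text{under }\bQ_b.
\]
Let $H_j$ be the Hellinger distance between these conditional laws, and put $\tau=\sum_jT_j\le3$.

Under $\bP_b$, the process $X$ is the chain with drift $b$ and is independent of $V$. Given the past and the current $X$-block, the $Y$-block has its conditional law under $\Pi_j$, which does not involve $b$. Thus $\bP_b$ is obtained from $(V,X)$ by a kernel that does not depend on $b$. In the same way, by the strong Markov property, $\bQ_b$ is obtained from $V$ and an independent diffusion with drift $b$. This second kernel does not depend on $b$ either, and reads the diffusion only up to time $\tau$.

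\step4 We prove that $\sup_b\|\bP_b-\bQ_b\|\to0$. Let $\rho_j,\rho_j'$ be the deviations in the $j$th pair, and put $\rho_0=0$. Call this pair \emph{good} if
\[
\rho_j\le c_0r,\qquad|a_{j+2}-b|_{x_j}\le\log n,\qquad\rho_j'\le r^2.
\]
The $\bP_b$-probability that one of the first two inequalities fails for some $j$ is at most $C(\va/r)^\alpha+CKe^{-c\log^2n}=o(1)$. The $\bQ_b$-probability that the third fails for some $j$ is at most $2K\exp(-cr^{2-2\beta})=o(1)$.

Let $\Omega_j$ be the event that the first $j-1$ pairs are good, and put $A_j=1+|a_j-b|_{x_j}$. On $\Omega_j$ we have $A_j\le CM$ if $j\le2$, and
\begin{equation}\label{Aj}
A_j\le C(1+|a_j-b|_{x_{j-2}})\le C\log n\qquad\text{if }j\ge3.
\end{equation}
In particular $|a_j(x_j)-b(x_j)|\le r$, because $\beta>1$. We claim that
\begin{equation}\label{Dj}
|x_j-y_j|\le\rho_{j-1}+Cr^2\le r/(4L)\qquad\text{on }\Omega_j,\quad j\le K+1.
\end{equation}
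Suppose that this holds for $j$, and put $t=(x_j-y_j)/a_j(x_j)$. Then $\varphi^b_t(y_j)=y_j+tb(x_j)+O(r^2)=x_j+O(r^2)$. The flow property gives $\varphi^b_{T_j}(y_j)=\varphi^b_{N_jh}(x_j)+O(r^2)$. Here we used only $|x_j-y_j|\le r/(4L)$, so the constants do not depend on $j$. This proves \eqref{Dj} for $j+1$.

Insert \eqref{Aj} and \eqref{Dj} in Lemma \ref{block}. The middle term of \eqref{Aj} is determined by the first $j-2$ pairs. Given these pairs, $1\wedge(\rho_{j-1}/r)^2$ has $\bP_b$-expectation at most $Cr\eta_n$. For small $\zeta$, Lemma \ref{pilot} bounds the expectation of the exponential factor on the event that pair $j-2$ is good. Therefore
\begin{equation}\label{sumH}
\E_{\bP_b}\sum_{j=1}^KH_j^21_{\Omega_j}\le C_M\eta_n\to0.
\end{equation}

Fix $\kappa\in(0,1)$. Let $j^*$ be the first $j\ge0$ such that $j=K$, or pair $j$ is not good, or $\sum_{i\le j+1}H_i^2>\kappa$. This is a stopping time. Let $Z_j$ be the density of $\bQ_b$ with respect to $\bP_b$ after $j$ pairs. Then $\sqrt{Z_j}/\prod_{i\le j}(1-H_i^2/2)$ is a $\bP_b$-martingale with mean $1$, so $\E_{\bP_b}\sqrt{Z_{j^*}}\ge1-\kappa/2$. Hence the two laws stopped at $j^*$ are within $\sqrt\kappa$ in total variation.

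Combine this with \eqref{sumH} and the bounds at the beginning of this step. With $\bP_b$-probability at least $1-\sqrt\kappa-o(1)$, we have $j^*=K$ and all pairs are good. Thus $\|\bP_b-\bQ_b\|\le2\sqrt\kappa+o(1)$. As $\kappa$ is arbitrary, $\|\bP_b-\bQ_b\|\to0$ and $\bP_b(\Omega_{K+1})\to1$, uniformly in $b$.

\step5 By Step 4, estimates in probability under either law hold under both. Lemma \ref{basic}(i) and \eqref{Dj} give
\[
X_n=\varphi^b_1(x_0)+O_P(\va),\qquad Y_\tau=\varphi_\tau^b(x_0)+O_P(\delta),\qquad X_n-Y_\tau=o_P(r).
\]
Since $b\ge1/L$, it follows that $\tau-1=o_P(r)$. Choose $s=o(r)$ such that $|\tau-1|\le s$ with probability tending to one, uniformly in $b$. By Step 1 and the two kernels of Step 3,
\[
\mathfrak d(\cE_n,\cG_n(1-s))+\mathfrak d(\cG_n(1+s),\cE_n)\le C/M+o(1).
\]
Now \eqref{hor} gives $\limsup\Delta(\cE_n,\cG_n)\le C/M$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: necessity]
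Suppose that \eqref{win} fails. Along a subsequence, either $\va\ge cr$, or else $\va=o(r)$ and $r\le Cn^{-1/2}$. Step 1 treats the first case, and Steps 2--4 treat the second. Put $b_0\equiv1$.

\step1 Let $\va\ge cr$. Then $\va^{\beta-1/2}\ge cn^{1/2-1/\alpha}$, so $N:=\lfloor n\va\rfloor\to\infty$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to a constant $\chi_0>0$ on $[2,\infty)$. Put
\[
b_1(x)=1+\delta\va^{-1/2}\chi\big((x-x_0-1)/\va\big).
\]
As $\delta\va^{-1/2}\le C\va^\beta$, we have $b_1\in\cB$ after multiplying $\chi$ by a small constant. Since $\delta/\va\to0$, the diffusion with drift $b_0$ stays below $x_0+1+\va$ with probability tending to one. So the total variation distance between its laws under $b_0$ and $b_1$ tends to zero.

For the chain with drift $b_0$, the variable $(X_{n-N}-x_0-1)/\va$ converges in law to $-1+\int_0^1\sigma(x_0+t)dz(t)$, which has a positive density. Thus the probability of $D=\{X_{n-N}\ge x_0+1+3\va\}$ has a positive limit. Given $D$, under either drift, the last $N$ steps stay above $x_0+1+2\va$ with probability $1-O(\va)$. In that region, under $b_1$,
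\[
\xi_k(b_0)=\xi_k+\chi_0(n\va)^{-1/2}/\sigma(X_{k-1}).
\]
Put $S=\sgn(\sigma)\sum_{k>n-N}\sgn(\xi_k(b_0)-\mu)$, where $\mu$ is the median of $\xi$. By monotonicity and the central limit theorem, $\bP\{S>0\mid D\}$ tends to $1/2$ under $b_0$, and its lower limit exceeds $1/2$ under $b_1$. So the two laws of the chain stay apart in total variation. Kernels contract this distance, whence $\liminf\mathfrak d(\cG_n,\cE_n)>0$.

\step2 Now let $\va=o(r)$ and $r\le Cn^{-1/2}$. We reduce both experiments to many independent binary problems. This strategy, with an asymmetric prior, was used for density estimation in \cite{RS}.

Put $N=\lfloor\sqrt n\rfloor$, $w=Nh$, $K=\lfloor n/(6N)\rfloor$ and $x_j=x_0+(3j-2)w$ for $1\le j\le K$. Take $g\in C_c^\infty(0,1)$ with $\int g=0$ and $\int g^3>0$. For $\theta\in\{0,1\}^K$ put
\[
b_\theta(x)=1+\delta w^{-1/2}\sum_{j=1}^K\theta_j\sigma(x_j)g\big((x-x_j)/w\big).
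\]
Since $\delta w^{-1/2}\le Cw^\beta$, these drifts lie in $\cB$ if $g$ is small. From $t=\int_x^{\varphi_t(x)}du/b_\theta(u)$ and $\int g=0$, their flows satisfy $\varphi_t(x)=x+t+O(w^2)$ for $t\le1$.

For the diffusion, compare the drift of $W^{b_0}$ with $\sqrt{I/w}\sum_j\theta_jg((x_0+t-x_j)/w)$. By \eqref{res}, the expected integral of the squared difference is at most $C(w+\delta^2w^{-3})\le C(w+w^{2\beta-2})\to0$. By Lemma \ref{basic}(ii), the restriction of $\cG_n$ to the $b_\theta$ is asymptotically equivalent to $K$ independent observations with laws $N(\theta_js,1)$, where $s^2=I\int g^2$.

For the chain we must recenter before each bump. Put $i_j=3(j-1)N$, and let $k_j$ be the integer in $[i_j,i_j+2N]$ nearest to $i_j+n(x_j-X_{i_j})$. Define the predictable shifts
\[
\bar u_k=\theta_jN^{-1/2}g((k-k_j)/N),\qquad i_j<k\le i_{j+1},
\]
and $\bar u_k=0$ for $k>i_{K+1}$. Since $\va=o(w)$, we have $\max_k|X_k-x_0-kh|\le w/4$ with probability tending to one. On this event the steps $i_j<k\le i_{j+1}$ meet only the $j$th bump, and the steps after $i_{K+1}$ meet none. Moreover $x_k'-x_j=(k-k_j)h+O(\rho_j+w^2)$, where $\rho_j$ is the deviation over the steps $i_j<k\le i_{j+1}$. By \eqref{res} with $a=b_0$,
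\[
|u_k-\bar u_k|\le CN^{-1/2}(\rho_j/w+w).
\]
Hence $\E[1\wedge\sum(u_k-\bar u_k)^2]\le C(\va/w)^\alpha+Cw+o(1)\to0$, and we may replace $u_k$ by $\bar u_k$.

After this replacement, the $K$ strings $(\xi_{k_j+i}(b_0))_{1\le i\le N}$ are sufficient for $\theta$. They are independent, because $k_j$ is known at step $i_j$. The $j$th string has independent coordinates with densities $p(\cdot-\theta_jv_i)$, where $v_i=N^{-1/2}g(i/N)$.

\step3 Let the $\theta_j$ be independent with $\bP\{\theta_j=1\}=1/3$. Let $\Lambda$ be the log likelihood ratio of one string, and let $\iota_j$ be minus the logarithm of the posterior probability of the true $\theta_j$. Thus $\iota_j=\log(1+e^\Lambda/2)$ if $\theta_j=0$, and $\iota_j=\log(1+2e^{-\Lambda})$ if $\theta_j=1$. Define $\Lambda'$ and $\iota_j'$ in the same way for the Gaussian observations. We show that, for small $g$,
\begin{equation}\label{gap}
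\E\iota_j-\E\iota_j'=(c_*+o(1))N^{-1/2}\qquad\text{with }c_*>0.
\end{equation}
Write $\E_0$ for the expectation given $\theta_j=0$. Then $\E\iota_j=\E_0G(\Lambda)$ and $\E\iota_j'=\E_0G(\Lambda')$, where
\[
G(\lambda)=\tfrac23\log(1+e^\lambda/2)+\tfrac13e^\lambda\log(1+2e^{-\lambda}).
\]
We have $G'(\lambda)=\frac13e^\lambda\log(1+2e^{-\lambda})$ and $G'-G''=R$, where $R(\lambda)=\frac23e^\lambda/(2+e^\lambda)$. So all derivatives of $G$ of positive order are bounded.

Given $\theta_j=0$, the variable $\Lambda$ is a sum of independent terms distributed as $\ell(v_i)$. By \eqref{ell} and \eqref{ibp}, the first three moments of $\ell(v)$ differ from those of $N(-Iv^2/2,Iv^2)$ by
\[
Jv^3/12,\qquad-Jv^3/2,\qquad Jv^3,
\]
up to $O(v^4)$. Both fourth moments are $O(v^4)$. Replace the terms one at a time by these Gaussian variables, and expand $G$ to third order. The intermediate sums converge in law to $\Lambda'$, uniformly in the position of the omitted term. Also $I\sum v_i^2=s^2+O(1/N)$. This gives the expansion in \eqref{gap}, with
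\[
c_*=J\int g^3\cdot\E_0\Big(\frac{G'}{12}-\frac{G''}4+\frac{G'''}6\Big)(\Lambda')=\frac J{12}\int g^3\cdot\E_0(R-2R')(\Lambda').
\]
Since $(R-2R')(0)=-2/27$, the last expectation is negative if $g$ is small. Then $c_*>0$ by Lemma \ref{skew}.

\step4 Put $\iota=\sum_j\iota_j$ and $\iota'=\sum_j\iota'_j$. Suppose that a kernel turns the strings into the Gaussian observations with error at most $\eta$. We use the information spectrum argument of \cite{VH}: for all $t$ and $u$,
\begin{equation}\label{spec}
\bP\{\iota'\le t\}\le\bP\{\iota\le t+u\}+e^{-u}+\eta.
\end{equation}
To see this, list the values of $\theta$ whose Gaussian posterior probability, evaluated at the simulated observations, is at least $e^{-t}$. The list contains the true $\theta$ with probability at least $\bP\{\iota'\le t\}-\eta$. It has at most $e^t$ elements, and given the strings it is independent of $\theta$. So the probability that it contains $\theta$ while $\iota>t+u$ is at most $e^te^{-t-u}$.

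By \eqref{ell}, under either value of $\theta_j$, the variable $\Lambda$ converges in law to $\Lambda'$ and has bounded moments of every order. Hence $\operatorname{Var}\iota_j\to\operatorname{Var}\iota_j'=:v_*^2>0$, and both $\iota$ and $\iota'$ obey the central limit theorem. Take $t=\E\iota'$ and $u=K^{1/4}$ in \eqref{spec}. By \eqref{gap} and $K/N\to1/6$,
\[
\liminf\mathfrak d(\cE_n,\cG_n)\ge\tfrac12-\Phi\big(-c_*/(\sqrt6\,v_*)\big)>0,
\]
where $\Phi$ is the standard normal distribution function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{holes}]
Put $w=M\va$ with $M$ large. As in Step 1 above, $h=o(w)$. Fix a small nonzero $g\in C_c^\infty(0,1)$. For $0\le j\le1/(2w)-1$ put $g_j(x)=g((x-x_0)/w-j)$. Let $b_\theta=1+w^\beta\sum_j\theta_jg_j\in\cB$, where the $\theta_j$ are independent and uniform on $\{0,1\}$.

In $\cG_n$, the statistic $\int_0^1(g_j/\sigma)(Y_t)dW_t^{b_0}$ equals $\theta_j\sqrt Iw^\beta\delta^{-1}V_j$ plus a martingale with bracket $V_j=\int_0^1(g_j/\sigma)^2(Y_t)dt$. Since $\delta=o(w)$, we have $\min_jV_j\ge cw$ with probability tending to one. By the exponential inequality, thresholding at $\frac12\sqrt Iw^\beta\delta^{-1}V_j$ recovers all the $\theta_j$, except with probability at most $w^{-1}\exp(-cw^{2\beta+1}/\delta^2)+o(1)$. For large $M$ this is at most $\delta/w+o(1)\to0$.

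For the chain put $\omega_k=\va h^{1/\alpha}\sigma(X_{k-1})\xi_k$. For $k\le n/(8L)$ consider the event
\[
10w\le\omega_k\le11w,\qquad\max_{l<k}\Big|\sum_{i\le l}\omega_i\Big|\le w,\qquad\max_{k<l\le n}\Big|\sum_{k<i\le l}\omega_i\Big|\le w.
\]
These events are disjoint. By \eqref{doob} and successive conditioning, each has probability at least $cM^{-\alpha}/n$ when $M$ is large. On the $k$th event, none of the intervals $[X_l,X_l+Lh]$ meets $(X_{k-1}+3w,X_{k-1}+9w)$, and this gap contains the support of some $g_j$. The likelihood then does not depend on that $\theta_j$. So every estimator of $\theta$ errs with probability at least $cM^{-\alpha}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\beta$ so large that \eqref{win2} holds. The noiseless trajectory is at least $x_0e^{-a_2t}$ and has velocity $(a_1-a_2x_0)e^{-a_2t}$. Modify the coefficients outside a small fixed neighbourhood of its range, using the same $\sigma$ for all parameters. Reflect the state space if the velocity is negative. In this way Condition \ref{cond} holds for some $L$. Both processes leave the neighbourhood with probability $o(1)$, uniformly in $(a_1,a_2)$. So the modification changes their laws by $o(1)$ in total variation, and Theorem \ref{main} applies.
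\end{proof}

\section{Appendix}

The auxiliary notation in each of the following proofs is local to that proof.

\begin{proof}[Proof of Lemma \ref{skew}]
Differentiating the characteristic function of $\xi$ and inverting the Fourier transform gives
\[
y=\int_0^\infty\Big(\frac{p(y-u)}{p(y)}-1\Big)u^{-\alpha}du,\qquad y\in\R.
\]
Define $\cA g(y)=\int_{-\infty}^y(g(x)-g(y))p(x)(y-x)^{-\alpha}dx$. Differentiating the identity once and twice, we get
\begin{equation}\label{Apsi}
\cA\psi=-p,\qquad\cA\psi'(y)=\int_{-\infty}^y(\psi(x)-\psi(y))^2p(x)(y-x)^{-\alpha}dx>0.
\end{equation}
If $g'$ is continuous and of polynomial growth, Fubini's theorem gives
\begin{equation}\label{fub}
-\cA g(y)=\int_{-\infty}^yg'(v)F(v)k_y(v)dv,\qquad k_y(v):=\E[(y-\xi)^{-\alpha}\mid\xi\le v].
\end{equation}
The function $k_y$ is nondecreasing on $(-\infty,y)$.

We use the following minimum principle twice. \emph{Let $G\in C^1(\R)$ with $G(-\infty)=0$. Suppose that for every $y$ there is a nonnegative nondecreasing function $w_y$ on $(-\infty,y)$ such that $\int_{-\infty}^yG'w_y$ converges absolutely and is positive. Then $G\ge0$.} Indeed, otherwise $G$ attains a negative minimum over some half-line $(-\infty,y_1]$, say at $y$. Then $\int_v^yG'\le0$ for all $v\in[-\infty,y)$. Each nonempty set $\{w_y>t\}$ is an interval ending at $y$. Integrating over $t$ gives $\int_{-\infty}^yG'w_y\le0$, a contradiction.

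First take $G=p+\psi F$ and $w_y=k_y$. Here $G'=\psi'F$, and the integral equals $p(y)$ by \eqref{Apsi} and \eqref{fub}. Hence $(F/p)'=G/p\ge0$.

Next let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $\cA\chi$ is continuous, vanishes on $(-\infty,0]$, and is $O(y^{-\alpha})$ at infinity. The function $\cA\psi'$ is continuous and positive, and $\liminf_{y\to\infty}y^\alpha\cA\psi'(y)\ge I$ by Fatou's lemma. So for small $\kappa>0$, the function $g=\psi'+\kappa\chi$ satisfies $\cA g>0$ everywhere.

Apply the principle to $G(y)=-\int_{-\infty}^yg'p$ and $w_y=k_yF/p$, which is nondecreasing by the first application. Letting $y\to\infty$ gives $\E g'(\xi)\le0$. By \eqref{ibp}, this says that $J/2\le-\kappa\E\chi'(\xi)<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{euler}]
For Markov chains, the squared Hellinger distance is at most $n$ times the supremum of the one-step squared distances \cite[Proposition 2.1]{Cle}. So it suffices to bound the latter by $C\lambda^2$, where $\lambda=L^3(h+\delta\sqrt h)$. Cl\'ement obtains bounds of this type by Malliavin calculus, for symmetric noises whose jumps are bounded when $\sigma$ is not constant. We vary a single jump instead, in the spirit of the stratification method \cite{DLS}. We may assume that $b$ and $\sigma$ are smooth, by mollification and the lower semicontinuity of $H$ under weak convergence.

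\step1 Start \eqref{sde} at $x$. Put $Z_s=h^{-1/\alpha}z(sh)$ and $U_s=(y_\va(sh)-\varphi^b_{sh}(x))/(\delta\sqrt h\,\sigma(x))$. Then
\[
dU_s=B(s,U_s)ds+A(s,U_{s-})dZ_s,\qquad U_0=0,\quad s\le1,
\]
with smooth coefficients satisfying
\[
B(s,0)=0,\qquad|A(s,0)-1|\le\lambda,\qquad|\partial_uA|\vee|\partial_uB|\le\lambda,\qquad L^{-2}\le A\le L^2.
\]
We must show that $H^2(U_1,Z_1)\le C\lambda^2$, where random variables stand for their laws.

Fix a nonnegative $\phi\in C_c^\infty(1,2)$ with $\int\phi^2=1$. Represent the jumps of $Z$ on $[0,1]$ as $R_iV_i$. Here the $R_i$ form a Poisson process of intensity $cu^{-1-\alpha}du$, the marks $V_i$ are independent with density $\phi^2$, and $c=1/\E V_1^\alpha$. Let $R$ be the largest $R_i$, with mark $V$ and jump time $\tau$. Then $\bP\{R\le u\}=\exp(-cu^{-\alpha}/\alpha)$.

Given $(R,\tau)$, the mark $V$ has density $\phi^2$ and is independent of $Z'=Z-RV1_{[\tau,1]}$. Moreover $Z'$ is then a L\'evy process, and $Z_1'$ has mean $-c_1R^{1-\alpha}$ and variance $c_2R^{2-\alpha}$. Put $\varsigma^2=1+R^{2-\alpha}+R^{2-2\alpha}$. Since $2-\alpha<\alpha$,
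\begin{equation}\label{mom}
\E[\varsigma^2(1+\varsigma/R)^2]<\infty.
\end{equation}
In particular $\bP\{\lambda\varsigma>1\}\le C\lambda^2$.

\step2 For $v\in[0,3]$, let $U^v$ be the solution with $V$ replaced by $v$. Put $\Psi(v)=(U_1^v-Z_1')/R$. Solutions are continuously differentiable in their initial value \cite[Theorem V.39]{Pro}. So $\Psi\in C^1$ and $\Psi'(v)=A(\tau,U_{\tau-})D_1$, where
\[
D_\tau=1,\qquad dD_s=D_{s-}\big[\partial_uB(s,U_s^v)ds+\partial_uA(s,U^v_{s-})dZ_s'\big].
\]
Condition on $(R,\tau)$ with $\lambda\varsigma\le1$. For predictable $f$ we have $\|\int f\,dZ'\|_2^2\le C\varsigma^2\int\|f_s\|_2^2ds$. Gronwall's lemma then gives
\[
\|U_{\tau-}\|_2\le C\varsigma,\qquad\sup_s\|U_s^v\|_2\le C(\varsigma+R),\qquad\|D_1-1\|_2\le C\lambda\varsigma.
\]
Since $R(\Psi(v)-v)=\int B\,ds+\int(A-1)dZ'+(A(\tau,U_{\tau-})-1)Rv$, it follows that
\begin{equation}\label{Psi}
\|\Psi(v)-v\|_2+\|\Psi'(v)-1\|_2\le C\lambda\varsigma(1+\varsigma/R).
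\end{equation}

\step3 We have $\Psi'>0$ on $[0,3]$ unless $Z'$ has a jump of size at least $1/\lambda$. This requires two of the $R_i$ to exceed $1/(2\lambda)$, which has probability at most $C\lambda^{2\alpha}$. By \eqref{mom}, \eqref{Psi} and Chebyshev's inequality, outside an event of probability $C\lambda^2$ we have
\[
\lambda\varsigma\le1,\qquad\Psi'>0,\qquad\Psi(0)<1,\qquad\Psi(3)>2.
\]
Given $(R,\tau,Z')$ with these properties, a change of variables yields
\[
H^2(\Psi(V),V)=\int_0^3\big(\phi(v)-\phi(\Psi(v))\sqrt{\Psi'(v)}\big)^2dv\le C\int_0^3\big[(\Psi(v)-v)^2+(\Psi'(v)-1)^2\big]dv.
\]
Finally $U_1=Z_1'+R\Psi(V)$ and $Z_1=Z_1'+RV$. The convexity of $H^2$, together with \eqref{mom} and \eqref{Psi}, gives $H^2(U_1,Z_1)\le C\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coup}]
A logarithmic factor here would spoil the condition $nr^2\to\infty$. To avoid it we use a martingale embedding, following Eldan, Mikulincer and Zhai \cite{EMZ}, together with a rotation that favours low frequencies.

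\step1 Let $w=(w_1,\dots,w_N)$ be a Brownian motion in $\R^N$. Put $\xi_k=F^{-1}(\Phi(w_k(1)))$ and $\Xi=\psi\circ F^{-1}\circ\Phi$. We have $\Phi'(u)\le(1+|u|)[\Phi(u)\wedge(1-\Phi(u))]$ and $F(x)\wedge(1-F(x))\le C(1+x^+)p(x)$. Hence
\[
|\Xi'(w_k(1))|\le C(1+|w_k(1)|)(1+\xi_k^+)|\psi'(\xi_k)|,
\]
which has all moments by \eqref{psi}. The Clark-Ocone formula gives
\[
\psi(\xi_k)=\int_0^1a_k(t)dw_k(t),\qquad a_k(t)=\E[\Xi'(w_k(1))\mid w_k(t)].
\]
Put $v(t)=\E a_k(t)^2$, so that $\int_0^1v=I$. Two integrations by parts give
\[
\sqrt{v(t)}\ge\E\,\Xi'(w_k(1))=\E[\psi(\xi)\Phi^{-1}(F(\xi))]=\E(\Phi^{-1}\circ F)'(\xi)>0.
\]
Let $D=D_t$ be the diagonal matrix with entries $a_k(t)/\sqrt{v(t)}$. These entries are independent with second moment $1$, and all their moments are bounded uniformly in $t$.

\step2 Let $\phi_0=1$ and $\phi_j(s)=\sqrt2\cos(\pi js)$ for $j\ge1$. The vectors $e_j=N^{-1/2}(\phi_j(s_k))_{k\le N}$, $0\le j<N$, form an orthonormal basis of $\R^N$. Matrix entries below refer to this basis. Define $\Lambda e_j=\lambda_je_j$ with $\lambda_j=(1+j)^{-1-\gamma/2}$, and put
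\[
T=\Lambda^{-1}(\Lambda^2D^2\Lambda^2)^{1/2}\Lambda^{-1},\qquad S=T-\mathrm{Id}.
\]
Then $T$ is nonnegative definite and $T\Lambda^2T=\Lambda D^2\Lambda$. So $D\Lambda=O\Lambda T$ for an orthogonal matrix $O=O_t$, which we choose as a Borel function of $D$. Thus $(D-O)\Lambda=O\Lambda S$.

The following estimate is a form of the known comparison between the Bures distance and a $\chi^2$ distance. Put $E=\Lambda(D^2-\mathrm{Id})\Lambda=S\Lambda^2+\Lambda^2S+S\Lambda^2S$. Since $S^2+S^3=S^2T$ is nonnegative definite,
\[
\tr(SE)=2\tr(S^2\Lambda^2)+\tr(S^3\Lambda^2)\ge\|\Lambda S\|_{\rm HS}^2=\tfrac12\sum_{i,j}(\lambda_i^2+\lambda_j^2)S_{ij}^2.
\]
Applying the Cauchy-Schwarz inequality to the left side, we obtain
\[
\|(D-O)\Lambda\|_{\rm HS}^2\le2\sum_{i,j}\frac{E_{ij}^2}{\lambda_i^2+\lambda_j^2}\le2\sum_{i,j}(\lambda_i\wedge\lambda_j)^2\langle e_i,(D^2-\mathrm{Id})e_j\rangle^2.
\]
Each inner product is a sum of $N$ independent centered variables with weights at most $2/N$. Its $L^\nu$ norm is therefore at most $C_\nu N^{-1/2}$. Also $\sum_{i,j}(\lambda_i\wedge\lambda_j)^2=\sum_j(2j+1)\lambda_j^2\le C$. So $\|(D-O)\Lambda\|_{\rm HS}$ has $L^\nu$ norm at most $C_\nu N^{-1/2}$.

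\step3 The vector $\Gamma=\int_0^1\sqrt{v(t)}\,O_t^\top dw(t)$ is centered Gaussian with covariance $I\cdot\mathrm{Id}$. For $x\in\R^N$, the Burkholder-Davis-Gundy inequality gives
\begin{equation}\label{bdg}
\Big\|\sum_kx_k\psi(\xi_k)-\langle x,\Gamma\rangle\Big\|_\nu=\Big\|\int_0^1\sqrt{v(t)}\,\langle(D_t-O_t)x,dw(t)\rangle\Big\|_\nu\le C_\nu N^{-1/2}|\Lambda^{-1}x|.
\end{equation}
Construct $B$ so that $\sqrt I\int_0^1\phi_j\,dB=\langle e_j,\Gamma\rangle$ for $j<N$, choosing its other coefficients independently.

Write $g=\sum_jg_j\phi_j$. The numbers $-\pi jg_j$ are the sine coefficients of $g'$. The odd periodic extension of $g'$ has $L^2$ modulus of continuity at most $C\|g\|_*t^\gamma$, because $\gamma\le1/2$. So it lies in the Sobolev space of order $\gamma/2$, which means that $\sum_j\lambda_j^{-2}g_j^2\le C\|g\|_*^2$.

Now \eqref{bdg} with $x=\sum_{j<N}g_je_j$ gives the required bound for $\sum_{j<N}g_j\phi_j$. By the Cauchy-Schwarz inequality, the rest of the series is uniformly at most $CN^{-1/2}\|g\|_*$. Its contributions to the sum and to the Wiener integral thus have $L^\nu$ norms at most $C_\nu N^{-1/2}\|g\|_*$.
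\end{proof}

\end{document}
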